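\documentclass[11pt,a4paper,leqno]{amsart}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\title[H\"older Continuity without Chaining]{H\"older Continuity of Gaussian Processes without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Azmoodeh, Sottinen, Viitasaari and Yazigi proved that a centered Gaussian process on a compact interval has a modification that is H\"older continuous of all orders below $H$ exactly when it has the same regularity in $L^2$, and that its H\"older constants then have Gaussian tails. We give a short, self-contained proof of the whole theorem. The modification and the tail bound come from a single inequality on a finite grid, which is obtained by counting the pairs of points near a pair that maximizes the H\"older quotient.
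\end{abstract}

\keywords{Gaussian processes, H\"older continuity, exponential integrability, Kolmogorov--\v{C}entsov criterion.}

\subjclass[2020]{60G15, 60G17}

\maketitle

\section{Introduction}

Throughout, $X$ is a centered Gaussian process indexed by $[0,T]$. For a real function $f$ on a set $D\subset[0,T]$ we write
\begin{eqnarray*}
d_X^2(t,s) &:=& \E[(X_t-X_s)^2], \\
{[f]}_{\alpha,D} &:=& \sup_{s,t\in D,\ s<t}\frac{|f(t)-f(s)|}{(t-s)^\alpha},
\end{eqnarray*}
and we omit $D$ when it is the whole interval.

Azmoodeh, Sottinen, Viitasaari and Yazigi \cite{ASVY} characterized the H\"older continuity of $X$ in terms of $d_X$; see Theorem \ref{thm:holder} below. The substantial part of their theorem is the passage from $d_X(t,s)\le c|t-s|^\beta$ to a continuous modification with $\E[\exp(a[X]_\alpha^2)]<\infty$, for $0<\alpha<\beta$ and small $a>0$. We first review the known ways of doing this. None of the results quoted here is used in our proofs.

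The proof in \cite{ASVY} takes the modification from the Kolmogorov--\v{C}entsov criterion: \emph{if a process $Y$ satisfies
\begin{equation}\label{KC}
\E\left[|Y_t-Y_s|^p\right]\le c|t-s|^{1+b}
\end{equation}
with $p,b>0$, then it has a modification that is H\"older continuous of every order below $b/p$.} It then bounds every moment of the H\"older constant by the Garsia--Rodemich--Rumsey and Minkowski inequalities, and sums the exponential series with Stirling's formula.

The moment computation can be replaced by a theorem of Fernique \cite{Fernique}: \emph{if a measurable seminorm $S$ of a centered Gaussian vector is almost surely finite, then $\E[\exp(aS^2)]<\infty$ for some $a>0$.} See \cite[Corollary 2.4]{DGZ} for this step. The resulting argument is brief, but its work is done inside the two theorems it cites.

A more direct route is dyadic chaining, as in Ciesielski \cite{Ciesielski}: \emph{for $0<\alpha<1$ and continuous $f$ on $[0,1]$, the seminorm $[f]_\alpha$ is comparable to the supremum of the H\"older quotients over the dyadic intervals.} That supremum is then estimated by summing over all generations of intervals. Cox and van Winden \cite{CvW} extend this comparison to metric spaces and deduce a short proof of the Kolmogorov--\v{C}entsov criterion.

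Closest to our approach is the exponential case of the lemma of Garsia, Rodemich and Rumsey \cite{GRR}: \emph{if $f$ is continuous on $[0,1]$, $\beta>0$ and
\begin{equation}\label{GRR}
I:=\int_0^1\!\!\int_0^1\exp\left(\frac{|f(v)-f(u)|^2}{|v-u|^{2\beta}}\right)\d u\,\d v<\infty,
\end{equation}
then $|f(t)-f(s)|\le 8\int_0^{|t-s|}\sqrt{\log(4I/r^2)}\,\d(r^\beta)$.} Nummi and Viitasaari \cite[Theorem 2.9 and Corollary 2.11]{NV} derive exponential moments in this way, also for non-Gaussian processes, once continuity has been obtained from the Kolmogorov--\v{C}entsov criterion.

Written out in full, each of these proofs splits an increment along a sequence of finer and finer scales and adds up the pieces. We show that one scale suffices, namely the one at which the H\"older quotient is largest.

The ingredients have precedents. We use a discrete form of the functional (\ref{GRR}) of \cite{GRR}. To bound a maximum by showing that it is nearly attained on a sizeable set, and then averaging an exponential, is the method of Salem and Zygmund \cite{SZ} for random trigonometric polynomials; see also \cite[Ch.~6]{Kahane}. There the set is supplied by Bernstein's inequality. Here the H\"older seminorm supplies it, through an absorption step of a kind familiar from Schauder estimates, cf.\ \cite{Simon}. We are not aware of an earlier proof that combines them in this way.

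\section{Main Theorem}

The following is Theorem 1 of \cite{ASVY}, with the modification and the choice of the H\"older constants made explicit.

\begin{thm}\label{thm:holder}
Let $H>0$. The centered Gaussian process $X$ has a modification that satisfies, with finite random variables $C_\epsilon$,
\begin{equation}\label{Holder}
|X_t-X_s|\le C_\epsilon|t-s|^{H-\epsilon}\quad\mbox{for all } \epsilon>0 \mbox{ and } s\ne t,
\end{equation}
if and only if there are constants $c_\epsilon>0$ with
\begin{equation}\label{variance}
d_X(t,s)\le c_\epsilon|t-s|^{H-\epsilon}\quad\mbox{for all } \epsilon>0 \mbox{ and } s\ne t.
\end{equation}

In that case the choice $C_\epsilon=\max(1,[X]_{H-\epsilon})$, for this modification, gives
\begin{equation}\label{moment}
\E\left[\exp\left(aC_\epsilon^\kappa\right)\right]<\infty
\end{equation}
whenever $\kappa<2$ and $a\in\R$, and whenever $\kappa=2$ and $a>0$ is sufficiently small. Hence $C_\epsilon$ has finite moments of every order.
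\end{thm}

The maximum with $1$ is needed only to allow negative $\kappa$.

Our proof differs from those recalled above in three respects: (i) it has no sequence of scales and no infinite series, (ii) continuity and exponential integrability come from the same estimate, and (iii) its only Gaussian computation is
\begin{equation}\label{gauss}
\E\big[e^{Z^2}\big]=(1-2\sigma^2)^{-1/2}\quad\mbox{for } Z\sim\mathcal{N}(0,\sigma^2),\ \sigma^2<\tfrac12 .
\end{equation}
It rests on a deterministic inequality on the grid $D_N:=\{0,\frac1N,\frac2N,\dots,1\}$.

\begin{lmm}\label{lmm:grid}
Let $0<\alpha<\beta$, and let $\delta\in(0,\frac12)$ be so small that $\theta:=1-2\delta^\alpha>0$. Then every $f\colon D_N\to\R$ satisfies
$$
\exp\left(\theta^2[f]_{\alpha,D_N}^2\right)
\le e^{1/(\beta-\alpha)}+\frac{1}{(\delta N)^2}\sum_{\substack{u,v\in D_N\\ u<v}}
\exp\left(\frac{|f(v)-f(u)|^2}{(v-u)^{2\beta}}\right).
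$$
\end{lmm}

\begin{proof}
Put $M=[f]_{\alpha,D_N}$ and $\gamma=\beta-\alpha$. We may assume that $\gamma\theta^2M^2\ge1$, since otherwise the first term on the right suffices.

Let $M$ be attained at the grid points $s<t$, and put $h=t-s$. Each of the disjoint intervals $[s,s+\delta h]$ and $[t-\delta h,t]$ contains $\lfloor\delta hN\rfloor+1\ge\delta hN$ grid points. For grid points $u$ in the first and $v$ in the second we have $0<v-u\le h$ and, by the triangle inequality,
\begin{equation}\label{near}
|f(v)-f(u)|\ge Mh^\alpha-2M(\delta h)^\alpha=\theta Mh^\alpha .
\end{equation}
Since $x\ge1+\log x$ for $x>0$, it follows that
$$
\frac{|f(v)-f(u)|^2}{(v-u)^{2\beta}}
\ge\theta^2M^2h^{-2\gamma}
\ge\theta^2M^2\left(1+\gamma\log h^{-2}\right)
\ge\theta^2M^2+\log h^{-2}.
$$
So at least $(\delta hN)^2$ terms of the sum are at least $h^{-2}e^{\theta^2M^2}$. The factors $h^2$ and $h^{-2}$ cancel, and the sum is at least $(\delta N)^2e^{\theta^2M^2}$.
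\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
By rescaling time we may take $T=1$. Then $[f]_{\alpha,D}$ is nondecreasing in $\alpha$, so it is enough to consider $\epsilon<H$.

Assume (\ref{variance}). Put $\alpha=H-\epsilon$, $\beta=H-\epsilon/2$ and $c=c_{\epsilon/2}$, fix $\delta$ as in Lemma \ref{lmm:grid}, and apply the lemma to $f=X/(2c)$. The sum has $N(N+1)/2\le N^2$ terms. Each has the form $e^{Z^2}$, with $Z$ centered Gaussian of variance at most $\frac14$, and so has expectation at most $\sqrt2$ by (\ref{gauss}). Therefore
\begin{equation}\label{bound}
\E\left[\exp\left(\frac{\theta^2}{4c^2}[X]_{\alpha,D}^2\right)\right]\le e^{1/(\beta-\alpha)}+\frac{\sqrt2}{\delta^2}
\end{equation}
for $D=D_N$ and every $N$. The grids $D_{n!}$ increase to $Q:=\Q\cap[0,1]$, so by monotone convergence (\ref{bound}) holds for $D=Q$ as well.

In particular, outside a null set $[X]_{\alpha,Q}$ is finite for all rational $\alpha\in(0,H)$, and hence for all $\alpha<H$. Outside this set let $\tilde X$ be the continuous extension of $X|_Q$ to $[0,1]$, and on it let $\tilde X=0$. As $q\to t$ in $Q$, we have $X_q\to\tilde X_t$ almost surely, and $X_q\to X_t$ in $L^2$ by (\ref{variance}). Thus $\tilde X$ is a modification of $X$. By continuity $[\tilde X]_\alpha=[X]_{\alpha,Q}$ outside the null set. This proves (\ref{Holder}), and (\ref{bound}) gives (\ref{moment}) for $\kappa=2$ and $a\le a_0:=\theta^2/(4c^2)$. The case $\kappa<2$ follows, because $ax^\kappa-a_0x^2$ is then bounded above on $[1,\infty)$ for every $a\in\R$.

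For the converse we use, as in \cite{ASVY}, the fact that a Gaussian variable cannot be much smaller than its standard deviation. Suppose that (\ref{Holder}) holds, but that $d_X(t_n,s_n)>n|t_n-s_n|^{H-\epsilon}$ for some $\epsilon$ and some $s_n\ne t_n$, $n\ge1$. Then the variables $Z_n=(X_{t_n}-X_{s_n})/d_X(t_n,s_n)$ are standard normal, while $|Z_n|\le C_\epsilon/n\to0$ almost surely. This is impossible.
\end{proof}

\section{Applications and Examples}

The proof of Theorem \ref{thm:holder} is now complete. We add three by-products of the argument.

\subsection*{Fractional Brownian Motion}

The constants in (\ref{bound}) are explicit. Let $B$ be a continuous fractional Brownian motion on $[0,1]$ with Hurst index $H\in(0,1)$, and let $0<\alpha<H$. Since $d_B(t,s)=|t-s|^H$, the derivation of (\ref{bound}) applies with $\beta=H$, $c=1$, $\delta=4^{-1/\alpha}$ and $\theta=\frac12$. It gives
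$$
\E\left[\exp\left(\tfrac1{16}[B]_\alpha^2\right)\right]\le e^{1/(H-\alpha)}+\sqrt2\cdot16^{1/\alpha}.
$$

\subsection*{The Critical Constant}

Since $\theta$ may be taken close to $1$, Lemma \ref{lmm:grid} determines how small $a$ has to be when $\kappa=2$. The answer is known from the general theory of Gaussian suprema; see Marcus and Shepp \cite{MS}.

\begin{cor}
Let $X$ be continuous and satisfy (\ref{variance}). For $0<\alpha<H$ put $\sigma_\alpha=\sup_{s<t}d_X(t,s)/(t-s)^\alpha$. Then, for $a>0$,
$$
\E\left[\exp\left(a[X]_\alpha^2\right)\right]<\infty
\quad\mbox{if and only if}\quad 2a\sigma_\alpha^2<1 .
$$
\end{cor}

\begin{proof}
Rescaling time multiplies $[X]_\alpha$ and $\sigma_\alpha$ by the same factor, so let $T=1$. The expectation is at least $\E[e^{Z^2}]$ for each $Z=\sqrt a\,(X_t-X_s)/(t-s)^\alpha$. The variances of these variables have supremum $a\sigma_\alpha^2$, and $\E[e^{Z^2}]$ increases with the variance. By (\ref{gauss}), the expectation is therefore infinite if $2a\sigma_\alpha^2\ge1$.

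Now let $2a\sigma_\alpha^2<1$. Fix $\eta\in(\alpha,H)$ and put $\beta=(1-r)\alpha+r\eta$ with $0<r<1$. Writing $d_X=d_X^{1-r}d_X^r$ shows that $\sigma_\beta\le\sigma_\alpha^{1-r}\sigma_\eta^r$. Hence $2a\sigma_\beta^2<\theta^2$ if $r$ and $\delta$ are small enough. Apply Lemma \ref{lmm:grid} to $f=\sqrt a\,X/\theta$, use (\ref{gauss}), and let $N=n!\to\infty$. This gives
$$
\E\left[\exp\left(a[X]_\alpha^2\right)\right]
\le e^{1/(\beta-\alpha)}+\delta^{-2}\left(1-2a\sigma_\beta^2/\theta^2\right)^{-1/2},
$$
which is finite.
\end{proof}

\subsection*{Non-Gaussian Processes}

With a power in place of the exponential, the same count proves the classical Kolmogorov--\v{C}entsov criterion.

\begin{pro}
Let $Y$ be a real process on $[0,1]$ that satisfies (\ref{KC}) with $p,b>0$. Then $Y$ has a modification with $\E\left[[Y]_\alpha^p\right]<\infty$ for all $0<\alpha<b/p$.
\end{pro}

\begin{proof}
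Take $\delta$ and $\theta$ as in Lemma \ref{lmm:grid}. The estimate (\ref{near}) needs no assumption on $M$, and it holds for at least $(\delta hN)^2$ pairs with $0<v-u\le h$. Hence
$$
\delta^2\theta^p[Y]_{\alpha,D_N}^p\le\frac1{N^2}\sum_{\substack{u,v\in D_N\\ u<v}}\frac{|Y_v-Y_u|^p}{(v-u)^{\alpha p+2}}.
$$
Put $\rho=b-\alpha p>0$. For each $k\ge1$ at most $N$ pairs have $v-u=k/N$, so the expectation of the right-hand side is at most
$$
\frac cN\sum_{k=1}^N\left(\frac kN\right)^{\rho-1}\le c\max(1,1/\rho).
$$
Now let $N=n!\to\infty$ and extend from $Q$ as in the proof of Theorem \ref{thm:holder}, with convergence in probability in place of convergence in $L^2$.
\end{proof}

\end{document}
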